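# The Price of Heterogeneous Datacenters in Online Rounding of VNF Deployments

Claude

*Autonomous unpublished manuscript*

*Abstract*—Online algorithms that scale virtual network functions (VNFs) across datacenters often compute fractional instance counts and then round them. In the model of Jia, Wu, Li, Le and Liu, datacenters differ in instance size and in bandwidth tariff. We ask how much these differences add to the cost of rounding. Let $P$ be the number of distinct (size, tariff) pairs after both are rounded to powers of two. For one VNF, metric delays and an oblivious input, we give a randomized online rounding scheme. In expectation it multiplies the routing cost by at most $1+\varepsilon$, and the total running and deployment cost by $O(\log(P/\varepsilon))$. Deployment prices and time-varying running prices may differ arbitrarily. An $\Omega(\log P)$ integrality gap, which sizes alone or tariffs alone can produce, shows that the dependence on $P$ is optimal. For $I$ datacenters, chains of length at most $L$, rate changes within a factor $\rho$ and an $\alpha$-relaxed triangle inequality, we obtain competitive ratio $O(\log I\,\log(1+P)+(\alpha+\rho^2)L)$. This is optimal when $P$, $L$, $\rho$ and $\alpha$ are bounded.

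## I. INTRODUCTION

A provider of virtualized network services rents virtual machines in many datacenters and adjusts their number as traffic and prices change. It pays to launch instances, to keep them running and to move traffic, and it is penalized for delay. Jia, Wu, Li, Le and Liu [1] formulated this online problem and approached it in two steps: solve a regularized linear relaxation, then round the instance counts.

Their rounding is *weighted*, because an instance of the same VNF processes different amounts of traffic in different datacenters. Capacity lost in one place is restored in a nearby buffer datacenter, using the ratio of the two sizes as an exchange rate. For $M$ VNFs and $I$ datacenters, their stated competitive ratio is $O(\log(MI))\cdot(2+\phi_1+\phi_2+\phi_3)$. The three parameters compare deployment, transfer and delay costs with the running price. They can be arbitrarily large, and they do not isolate the effect of differences between datacenters.

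This paper asks what those differences cost. Is a mixed catalog of sizes and tariffs harder to round than a uniform one, and by how much?

Say that two datacenters have the same *type* if their instance sizes round down to the same power of two, and so do their tariffs. They may still differ arbitrarily in location, deployment price and running price. Let $P$ be the number of types. For one VNF with metric delays, the answer is $\Theta(\log(1+P))$. All our upper bounds hold in expectation against an oblivious input.

*First*, we round any fractional solution for one VNF online, with instance cost multiplied by $O(\log(P/\varepsilon))$ and routing cost by $1+\varepsilon$ (Theorem 2). Capacities are never violated. For fixed $P$, the loss does not grow with the number of datacenters, flows or time slots. The main difficulty is that frequent changes in cheap datacenters must not trigger launches in expensive ones. We control such launches through a counting lemma for points that appear and disappear in an arbitrary metric.

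*Second*, we show that the relaxation has integrality gap $\Omega(\log P)$, even offline, with one VNF, one flow and datacenters on a line (Theorem 4). If sizes, and likewise nonzero tariffs, differ by at most a factor $\Delta$, the worst-case gap for one VNF is therefore $\Theta(\log\log\Delta)$ as $\Delta$ grows.

*Third*, we obtain competitive ratio $O(\log I\,\log(1+P)+(\alpha+\rho^2)L)$ in the full model of [1] (Theorem 3). Here $L$ bounds the chain length, $\rho$ the change of rate along a chain, and $\alpha$ the violation of the triangle inequality. Since $P\le I$, this bound cannot be inflated by extreme prices. When $P,L,\rho,\alpha$ are bounded it is $O(\log I)$, which no online algorithm improves.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV supplies a fractional algorithm, Sec. V the rounding, and Sec. VI the lower bounds. Sec. VII concludes, and the appendices contain the remaining proofs.

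## II. RELATED WORK

Cohen *et al.* [2] gave approximation algorithms for a single round of VNF placement. The dynamic model studied here is that of [1], our closest predecessor. Its fractional step follows the regularization method of Buchbinder, Chen and Naor [3]. Bhattacharya *et al.* [4] obtained logarithmic fractional ratios for general positive constraints, without dependence on coefficient ratios. Our fractional algorithm is a variant of these methods. For integral set cover [3], [4] and matroid bases [5], rounding in this line of work contributes a second logarithm of the problem size. We replace that factor by a logarithm of the number of types.

In dynamic facility location [6], [7], a switching cost is paid when a *client* changes facility. Here clients move freely, and it is restarting a *facility* that costs money. Facility leasing [8] uses a menu of lease lengths and uncapacitated facilities. From static facility location we borrow filtering and greedy clustering [9], [10].

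Our rounding samples first and repairs afterwards, as does the quasi-uniform sampling of Varadarajan [11] and Chan *et al.* [12]. Bhore, Gupta and Kumar [13] adapted that method to online hitting set, and Zhou, Cao and Zhang [14] treated online hitting set for disks through Delaunay graphs. These results exploit set systems of low combinatorial complexity. Balls in a general metric need not form such a system, and our instances also expire and have capacities. Our analysis uses the sampling argument of Clarkson and Shor [15]. Our integrality gap embeds a version of the rectangle construction of Pach and Tardos [16] in the scaling problem.

## III. PROBLEM MODEL

### A. The NFV System

We follow [1]. There are $I\ge2$ datacenters, $M$ VNFs and $T$ time slots. An instance of VNF $m$ in datacenter $i$ has processing capacity, or *size*, $b_{m,i}>0$.

Flow $k$ travels from source $s_k$ to destination $z_k$ through a chain of at most $L$ distinct VNFs. In slot $t$ it enters VNF $m$ at rate $F^{(t)}_{k,m}$. Flows of rate zero are ignored. VNFs may change the rate, and $\rho\ge1$ bounds the ratio of any two rates of a flow along its chain, including the final rate.

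Delays are symmetric, with $l_{a,a}=0$, and satisfy $|l_{a,b}-l_{b,c}|\le\alpha\, l_{a,c}$ for some $\alpha\ge1$.

### B. Decision Variables

In slot $t$ the provider runs $q^{(t)}_{m,i}\in\mathbb Z_{\ge0}$ instances and splits each flow among routes. Let $\mu^{(t)}_{k,m}(i)$ be the share of flow $k$ that receives VNF $m$ in datacenter $i$. We require

$$\sum_k F^{(t)}_{k,m}\,\mu^{(t)}_{k,m}(i)\le b_{m,i}\,q^{(t)}_{m,i},\qquad \mu^{(t)}_{k,m}(i)\le q^{(t)}_{m,i}.\tag{1}$$

The *relaxation* allows real $q\ge0$. For integer $q$, the second inequality follows from the first. We add it to the relaxation of [1], whose gap is otherwise unbounded already for one tiny flow.

### C. Cost Structure

With $q^{(0)}=0$, running prices $c^{(t)}_{m,i}\ge0$ and deployment prices $\delta_{m,i}>0$, the *instance cost* is

$$C(q)=\sum_{t,m,i}\Big(c^{(t)}_{m,i}q^{(t)}_{m,i}+\delta_{m,i}\big(q^{(t)}_{m,i}-q^{(t-1)}_{m,i}\big)^+\Big).$$

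The *routing cost* has two parts. Flow $k$ pays $a_k^{(t)}\ge0$ times its average end-to-end delay. Each unit of traffic also pays $d_i^{in}\ge0$ on entering datacenter $i$ and $d_i^{out}\ge0$ on leaving it, including on the first and last hops. We call $d_i=d_i^{in}+d_i^{out}$ the *tariff*.

A hat denotes rounding down to a power of two, with $\hat0=0$. Define

$$P=\max_m\ \#\{(\hat b_{m,i},\hat d_i): i\in[I]\}.$$

Rates, delay weights and running prices are fixed in advance and revealed one slot at a time. In running-time statements, real arithmetic and sampling from standard distributions take unit time.

### D. The Single-VNF Problem

Our main results concern one VNF and a metric $\mathrm{dist}$, in which zero distances are allowed. We drop the index $m$ and take the routing cost of slot $t$ to be

$$G_t(q)=\min_\mu\ \sum_{k,i}\mu_k(i)\big(a_k^{(t)}\,\mathrm{dist}(s_k,i)+F_k^{(t)}d_i\big).\tag{2}$$

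The minimum is over probability distributions $\mu_k$ satisfying (1), and is $+\infty$ if there are none. The function $G_t$ is convex and nonincreasing. Sec. V-B reduces the full model to this problem.

## IV. A FRACTIONAL ONLINE ALGORITHM VIA REGULARIZATION

We need a fractional guarantee that holds for unbounded instance counts. The algorithm keeps an account $\bar v_i$ for each datacenter, initially zero.

**Algorithm 1: Fractional step in slot $t$**

1. Put $\omega_i=\delta_i+c_i^{(t)}$. Let $f_i$ vanish on $[0,\bar v_i]$ and have slope $t^{-2}\lceil t^2(1-\bar v_i/s)\rceil$ at $s>\bar v_i$.
2. Find $v\ge\bar v$ minimizing $G_t\big((v_i/\omega_i)_i\big)+\sum_if_i(v_i)$. Output $q_i^{(t)}=v_i/\omega_i$.
3. Put $S_t=G_t(q^{(t)})+\sum_i(v_i-\bar v_i)$ and $v_i'=v_i+S_t/I$.
4. Set $\bar v_i\leftarrow v_i'\delta_i/\omega_i$.

Each $f_i$ is convex with at most $t^2+1$ linear pieces, so step 2 is a linear program.

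**Theorem 1.** *For every fractional solution $q^*$ of the single-VNF problem, the output of Algorithm 1 satisfies*

$$C(q)+\sum_tG_t(q^{(t)})\le\big(6\ln(4I+1)+10\big)\,C(q^*)+6\sum_tG_t(q^{*(t)}).$$

Appendix A contains the proof.

## V. AN ONLINE ROUNDING SCHEME

### A. The Rounding Scheme

Fix a feasible fractional solution $q$ of the single-VNF problem, revealed online, and $0<\varepsilon\le1/2$. Put $\gamma=48\ln(P/\varepsilon)+\gamma_0$, where $\gamma_0\ge16$ is a sufficiently large absolute constant. The scheme has four modules.

*1) Tickets:* We first merge running and deployment prices into a single weight. Divide the slots into *epochs*, separately for each datacenter $i$. An epoch starting at $t_0$ includes slot $t$ as long as $\sum_{s=t_0+1}^tc_i^{(s)}\le\delta_i$.

Let $\tilde q_i^{(t)}=8\min\{q_i^{(t)},1\}$. A *ticket* is a triple $(i,u,J)$, where $u>0$ and $J$ is a maximal interval of slots, within one epoch of $i$, on which $\tilde q_i^{(t)}\ge u$. The ticket is located at $i$ and is *alive* during $J$. Its *weight* is $w=2\delta_i+c_i^{(\min J)}$, which is known when the ticket is born.

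The *mass* $|X|$ of a set of tickets is its Lebesgue measure in $u$, summed over $(i,J)$. Thus the mass alive at $i$ in slot $t$ is $\tilde q_i^{(t)}$. Let $W$ be the integral of $w$ over all tickets.

**Lemma 1.** *An instance launched during the life of a ticket, at its location, and kept until the ticket dies costs at most the ticket's weight. Moreover, $W\le32\,C(q)$.*

*Proof.* The running prices in $J$ after its first slot sum to at most $\delta_i$, which gives the first claim.

Now fix $i,u$ and a maximal interval on which $\tilde q_i\ge u$, ignoring epochs. Suppose it meets $n$ epochs and its running prices sum to $c$. Each inner epoch, shifted by one slot, has total price above $\delta_i$, so $(n-2)\delta_i\le c$. The $n$ tickets therefore weigh at most $2n\delta_i+c\le4(\delta_i+c)$. Integration gives $W\le4C(\tilde q)\le32C(q)$. □

*2) Sampling:* Draw $U_i$ uniformly from $[0,1)$ once. In slot $t$, run $\lfloor(\gamma+5)q_i^{(t)}+U_i\rfloor$ *standing instances* at $i$. Call $i$ *large* in that slot if $q_i^{(t)}\ge1$, and *small* otherwise. A large datacenter has at least $(\gamma+4)q_i^{(t)}$ standing instances.

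As tickets are born, sample them by three independent Poisson processes $\Pi^0,\Pi',\Pi''$ of rates $\gamma,1,\gamma$. Each point of $\Pi^0$ runs one instance while alive. Each point of $\Pi'\cup\Pi''$, called a *base point*, runs one *unit*, which is a block of 132 instances.

*3) Repair:* A *kind* is a pair $(\sigma,p)$ of a rounded size and a rounded tariff, each occurring at some datacenter. There are at most $P^2$ kinds. Let $\Omega_{\sigma,p}$ consist of the tickets at datacenters with $\hat b_i\ge\sigma$ and $\hat d_i\le p$. Once a kind is fixed, $B_t(v,r)$ denotes the tickets of $\Omega_{\sigma,p}$ alive in slot $t$ within distance $r$ of $v$.

For every kind and every integer $1\le n\le8I$, we run a separate copy of Algorithm 2. The copy has its own independent Poisson processes $\Pi_1,\Pi_2,\dots$ on $\Omega_{\sigma,p}$, where $\Pi_j$ has rate $\lambda_j=12\cdot2^{j+1}/n$. They are revealed only where needed and are never redrawn.

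**Algorithm 2: Repair for $(\sigma,p,n)$ in slot $t$**

For each source $v$:

1. Let $r$ be the least radius with $|B_t(v,r)|\ge n$. Skip $v$ if there is none.
2. Skip $v$ if $B_t(v,17r)$ contains at least $n$ base points, or a reserve point of this copy.
3. Take a subset of $B_t(v,r)$ of mass $n$. Cut it, *from heaviest to lightest*, into slices $A_0,A_1,\dots$ with $|A_j|=n2^{-j-1}$.
4. For $j=1,2,\dots$, *test $A_j$ at level $j$*, that is, reveal $\Pi_j\cap A_j$. Stop at the first nonempty test. The points found become *reserve points*, and each runs $n$ units until it dies.

A test at a previously unused level succeeds with probability $1-e^{-12}$, so step 4 ends almost surely. Afterwards, for every kind, source $v$, radius $r$ and integer $n\ge1$,

$$|B_t(v,r)|\ge n\quad\Longrightarrow\quad B_t(v,17r)\text{ holds at least }n\text{ units}.\tag{3}$$

The order in step 3 ensures that a ticket is sampled at a high rate only after tickets at least as heavy have failed repeatedly. To count the opportunities for such failures, we use a geometric lemma.

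In a finite set $S$ of tickets, call a pair *isolated* if it can be written $\{z,a\}$ so that, in some slot, both are alive and no third alive member of $S$ is within distance $8\,\mathrm{dist}(z,a)$ of $z$.

**Lemma 2.** *In any metric, $S$ has at most $8\,\#S$ isolated pairs. The sum of $\min\{w(z),w(a)\}$ over these pairs is at most $8\sum_{z\in S}w(z)$.*

**Lemma 3.** *For each copy $(\sigma,p,n)$, the expected cost of the reserve units is $O(2^{n/3}e^{-\gamma n/24}\,W)$.*

*4) Flow Routing:* Let $Q^{(t)}$ count all the instances above. The flows are routed by solving (2) for $Q^{(t)}$.

Property (3) does not by itself give a feasible routing, because many balls may rely on the same units. The next two lemmas resolve this. Fix a slot. A *group* $g$ with *label* $\sigma$ is a set of alive tickets of mass one, all of rounded size at least $\sigma$, lying within a radius $r_g$ of a source $v_g$. Labels are rounded sizes that occur. Let $p_g$ be the largest rounded tariff in $g$.

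**Lemma 4.** *Fix, independently of the random choices, a family of disjoint groups with label $\sigma$. The groups can be assigned to units of rounded size at least $\sigma$ and rounded tariff at most $\max_gp_g$, with at most two groups per unit, so that:*

*(a) the expected distance from $v_g$ to its unit is at most $34r_g$;*

*(b) the expected sum, over groups, of the rounded tariffs of their units is at most $2\sum_gp_g$.*

**Lemma 5.** *In every slot, all flows can be routed using only the units and capacity $4b_iq_i^{(t)}$ at each large datacenter. This* backup routing *is independent of $\Pi^0$ and has expected cost $O(P)\,G_t(q^{(t)})$.*

Appendices B–E prove Lemmas 2–5. The factor $O(P)$ is harmless because very little traffic uses the backup routing.

**Theorem 2.** *For the single-VNF problem with an oblivious input, the scheme runs online in expected polynomial time. Its output $Q$ is integral, is feasible with probability one, and satisfies*

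$$\mathbb E\,C(Q)=O\big(\log(P/\varepsilon)\big)\,C(q),\qquad \mathbb E\,G_t(Q^{(t)})\le(1+\varepsilon)\,G_t(q^{(t)})\quad\text{for every }t.$$

*Proof.* The standing instances cost $(\gamma+5)C(q)$ in expectation. The sampled points cost $O(\gamma W)$ by Lemma 1. Summing Lemma 3 over $n$ and over kinds bounds the reserves by $O(P^2e^{-\gamma/24}W)=O(W)$. This proves the first bound.

There are polynomially many repairs, and each raises the deepest level used by $O(1)$ in expectation. Hence the expected running time is polynomial.

Fix a slot and an optimal $\mu$ in (2) for $q^{(t)}$. For flow $k$, consider the following experiment. Each alive point of $\Pi^0$ at a small datacenter $i$ becomes a candidate independently with probability $\mu_k(i)/\tilde q_i$. Each large datacenter offers a Poisson number of candidates with mean $\gamma\mu_k(i)$. One candidate, if any exists, is chosen uniformly.

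Send to each point, and to each large datacenter, a share of flow $k$ equal to its probability of being chosen given $\Pi^0$. A point at $i$ receives load at most $\sum_kF_k\mu_k(i)/\tilde q_i\le b_i$. A large datacenter receives at most $\gamma b_iq_i$. Send the remaining share $\xi_k$ along the backup routing. All capacities are respected.

Unconditionally, the candidate counts are independent Poisson variables with means $\gamma\mu_k(i)$. The expected share sent directly to $i$ is therefore $(1-e^{-\gamma})\mu_k(i)$, and $\mathbb E\,\xi_k=e^{-\gamma}$. Since $\xi_k$ is independent of the backup routing, the expected cost is at most $(1+O(P)e^{-\gamma})\,G_t(q^{(t)})$. Our choice of $\gamma$ completes the proof. □

### B. The Complete Online Algorithm

Let $\mathrm{dist}$ be the shortest-path closure of the delays. Along a path $a_0,\dots,a_n$ we have $l_{a_0,a_{j+1}}-l_{a_0,a_j}\le\alpha\, l_{a_j,a_{j+1}}$. Summing gives $\mathrm{dist}\le l\le\alpha\,\mathrm{dist}$.

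For each VNF $m$, form a single-VNF problem with rates $F_{k,m}^{(t)}$, delay weights $2\alpha a_k^{(t)}$ and tariffs $\rho d_i$. Scaling the tariffs at most doubles the number of types. Put

$$\Lambda=(2\alpha+\rho^2)L,\qquad\kappa=\ln(4I+1)/\Lambda.$$

For each VNF, run Algorithm 1 with routing costs multiplied by $\kappa$, and round its output with $\varepsilon=1/2$. Route each flow by the product of its distributions for the individual VNFs.

**Theorem 3.** *In the full model, against an oblivious input, this algorithm runs in expected polynomial time and has competitive ratio*

$$O\big(\log I\,\log(1+P)+(\alpha+\rho^2)L\big).$$

*The relaxation has integrality gap $O(\log(1+P)+(\alpha+\rho^2)L)$, and a randomized offline algorithm attains this factor in expected polynomial time.*

*Proof.* Consider a route of flow $k$ that receives VNF $m$ at $i_m$. Its delay is at most $\alpha\big(\mathrm{dist}(s_k,z_k)+2\sum_m\mathrm{dist}(s_k,i_m)\big)$, and is at least each distance in this expression. If it carries the whole flow, its transfer cost is at most $\rho\sum_mF_{k,m}d_{i_m}$, and at least $F_{k,m}d_{i_m}/\rho$ for each $m$.

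Let $R$ be the true routing cost of a solution, and $\tilde R$ its total routing cost in the single-VNF problems. Then

$$\tilde R\le\Lambda R,\qquad R\le\tilde R+\alpha R_0,\tag{4}$$

where $R_0=\sum_{t,k}a_k^{(t)}\mathrm{dist}(s_k,z_k)$ is a lower bound on the routing cost of every fractional solution.

By Theorem 1 and (4), the fractional output satisfies $C(q)+\kappa\tilde R=O(\log I)\,\mathrm{OPT}$. Hence $C(q)=O(\log I)\,\mathrm{OPT}$ and $\tilde R=O(\Lambda)\,\mathrm{OPT}$. Theorem 2 and (4) give the competitive ratio.

For the offline claims, round an optimal solution of the relaxation instead. In the hop variables of [1], the relaxation is a linear program of polynomial size. □

## VI. LOWER BOUNDS

### A. Heterogeneity Forces a Gap

**Theorem 4.** *For every $N=2^n\ge2$ there is an instance with one VNF, one flow, no rate change, $nN$ datacenters on a line and $P\le N$, whose integrality gap is at least $n/12$. The instance can be chosen with all tariffs zero, or with all sizes equal.*

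*Proof.* Let $\Gamma=N^6$. There is a datacenter $(h,z)$ for each $h\in[n]$ and $z\in\{0,1\}^n$. Read $x\in\{0,1\}^n$ as an integer with $x_1$ most significant. The *range* of $(h,z)$ is the interval $[\mathrm{lo},\mathrm{hi}]$ of those $x$ that begin with $z_1,\dots,z_h$.

There is a slot $(s,x)$ for each pair of $n$-bit strings that agree in at least $n/2$ positions. Order the slots by $s$, with $s_n$ most significant. The *season* of $(h,z)$ consists of the slots in which $s$ ends with $z_h,\dots,z_n$. It is an interval of time.

Deployment costs 1. The running price is 0 in season and $nN$ otherwise. The flow starts and ends at the origin, and a datacenter sits at position $\Gamma^{\mathrm{lo}}$. The delay weight in slot $(s,x)$ is $\Gamma^{-x-1/2}$. The two versions are:

- *Sizes vary.* Tariffs are zero, the size is $\Gamma^{\mathrm{hi}}$, and the rate is $\Gamma^x$.
- *Tariffs vary.* Sizes are 1, the tariff is $\Gamma^{N-\mathrm{hi}-1/2}$, and the rate is $\Gamma^{x-N}$.

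A datacenter *suits* slot $(s,x)$ if it is in season and $x$ is in its range. There is exactly one such datacenter for each $h$ with $x_h=s_h$, namely $(h,\,x_1\dots x_hs_{h+1}\dots s_n)$.

Fractionally, run $2/n$ instances in every datacenter during its season, and split the flow evenly among the suitable ones. This satisfies (1). Deployment costs $2N$, and each of the at most $N^2$ slots has routing cost at most $3\Gamma^{-1/2}$. The total is at most $3N$.

Suppose an integer solution costs less than $nN/4$. It runs nothing out of season and launches fewer than $nN/4$ instances. Let $S$ be the set of datacenters it uses. We claim that $S$ contains a suitable datacenter for every slot.

If sizes vary, instances with $\mathrm{hi}<x$ carry less than half of the flow. Sending half of it to datacenters with $\mathrm{lo}>x$ would cost at least $\Gamma^{1/2}=N^3$. If tariffs vary, routing entirely through unsuitable datacenters in season would also cost at least $N^3$. This proves the claim.

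Now put a token on every string $s$. For $h=1,\dots,n$ in turn, exchange the tokens on two strings $z,z'$ differing only in bit $h$ whenever $(h,z)\in S$ or $(h,z')\in S$. Suppose the token starting at $s$ ends at $x$. If $x_h=s_h$, it did not move in step $h$, so $(h,\,x_1\dots x_hs_{h+1}\dots s_n)\notin S$.

By the claim, $(s,x)$ cannot be a slot. Thus every token moves more than $n/2$ times. Each member of $S$ causes at most two moves, so $\#S>nN/4$, a contradiction. □

In each slot, the fractional solution dominates an average of feasible integer solutions. The gap therefore survives all valid inequalities that concern a single slot. Sizes and tariffs in the construction differ by at most $\Delta=N^{6N}$, so the gap is $\Omega(\log\log\Delta)$. Conversely, $P=O(\log^2\Delta)$ for $\Delta\ge2$, so Theorem 2 matches this bound.

### B. The Online Factor

The following standard halving argument is in the spirit of [17].

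**Theorem 5.** *If $I$ is a power of two, every randomized online algorithm has competitive ratio at least $\frac12\log_2I$, even when $P=L=\alpha=\rho=1$.*

*Proof.* Take one flow of rate 1, unit sizes and deployment prices, and zero delays and tariffs. Let $D_0=[I]$. For $t=1,\dots,\log_2I$, let $D_t$ be a uniformly random half of $D_{t-1}$. The running price is 0 on $D_t$ and 1 elsewhere, so the optimum is 1.

Let $y_t$ be the expected number of instances that the algorithm runs in $D_t$ in slot $t$, with $y_0=0$. Its expected deployment cost is at least $\sum_t(y_t-y_{t-1}/2)\ge\frac12\sum_ty_t$. Its expected running cost is at least $\sum_t(1-y_t)^+$. These add up to at least $\frac12\log_2I$. □

## VII. CONCLUDING REMARKS

For one VNF with metric delays, rounding costs a factor logarithmic in the number of datacenter types. This holds online and cannot be improved offline. Location and instance prices need not be counted in a type, whereas size and tariff must be. The guarantees are asymptotic, and we have not optimized their large constants.

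Two questions remain open here. Theorem 4 limits rounding, but does not show that every online algorithm must pay the product $\log I\cdot\log P$. We also do not claim that the dependence on $L$, $\alpha$ and $\rho$ in Theorem 3 is optimal.

## APPENDIX A: PROOF OF THEOREM 1

*Cost of the algorithm.* In slot $t$ we have $\delta_i(q_i^{(t)}-q_i^{(t-1)})^+\le v_i-\delta_iq_i^{(t-1)}$. Also, $\bar v_i-\delta_iq_i^{(t-1)}\le S_{t-1}/I$, with $S_0=0$. To charge all instance costs together, regard $v_i'-\bar v_i$ as a deposit and step 4 as a withdrawal. The withdrawal is at least $c_i^{(t)}q_i^{(t)}$, so total deposits bound the running cost. By the two inequalities above, they also bound the deployment cost.

For a joint bound, let $e_t=(S_t/I)\,\delta_i/\omega_i$ be the part of the extra deposit that survives step 4 at $i$, with $e_0=0$. Then $\bar v_i=\delta_iq_i^{(t-1)}+e_{t-1}$, and hence

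$$c_i^{(t)}q_i^{(t)}+\delta_i\big(q_i^{(t)}-q_i^{(t-1)}\big)=v_i-\bar v_i+e_{t-1}.$$

Write $H_t=\sum_i(v_i-\bar v_i)\le S_t$. The running cost and the deployment cost are each at most $\sum_t(H_t+S_t)$. Including the routing cost $S_t-H_t$, the algorithm pays at most

$$\sum_t(H_t+3S_t)\le4\sum_tS_t.\tag{5}$$

*Optimality condition.* Since $G_t$ is nonincreasing and $f_i$ vanishes below $\bar v_i$, the vector $v$ also minimizes the objective over all nonnegative vectors. Put $u_i=\omega_iq_i^{*(t)}$. Put $\theta_i=1-\bar v_i/v_i$, or $\theta_i=1$ if $\bar v_i=0$. The one-sided slopes of $f_i$ at $v_i$ lie in $[\theta_i,\theta_i+t^{-2}]$.

The derivative of the objective from $v$ towards $u$ is nonnegative. Using convexity of $G_t$, $\theta_iv_i=v_i-\bar v_i$ and $\sum_iu_i\le C(q^*)$, we get

$$S_t\le G_t(q^{*(t)})+\sum_i\theta_iu_i+t^{-2}C(q^*).\tag{6}$$

*Potential.* Give datacenter $i$ the potential

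$$\varphi(u,v)=\int_v^\infty\min\Big\{\tfrac{7I}{10},\ \big(\tfrac us-\tfrac3{20}\big)^+\Big\}\,ds,$$

where $v$ is its account and $u$ the comparator's. This function is nonnegative and homogeneous of degree one. It is nondecreasing in $u$, with slope at most

$$\int_{u/(7I/10+3/20)}^{20u/3}\frac{ds}{s}=\ln\Big(\frac{14I}3+1\Big)=:\beta.$$

At the start of slot $t$, move the comparator's account from $\delta_iq_i^{*(t-1)}$ to $u_i$. Over all slots, this raises the total potential by at most $\beta\,C(q^*)$. In step 4, multiply both accounts by $\delta_i/\omega_i$, which does not raise it.

Let $\Psi_t$ be the decrease in potential when the accounts rise from $\bar v$ to $v'$. The potential starts at zero, so $\sum_t\Psi_t\le\beta\,C(q^*)$. If $S_t>0$, then

$$\Psi_t\ge\sum_i(v_i'-\bar v_i)\min\Big\{\tfrac{7I}{10},\ \big(\tfrac{u_i}{v_i'}-\tfrac3{20}\big)^+\Big\}.$$

If some minimum equals $7I/10$, then $\Psi_t\ge0.7S_t$. Otherwise $\Psi_t\ge\sum_i\theta_iu_i-0.3S_t$, because the deposits total at most $2S_t$. In both cases, (6) gives

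$$0.7S_t\le G_t(q^{*(t)})+t^{-2}C(q^*)+\Psi_t,$$

and this is trivial if $S_t=0$. By (5), the algorithm pays at most $\frac{40}7\big(\sum_tG_t(q^{*(t)})+(\beta+\pi^2/6)\,C(q^*)\big)$.

Finally, $\beta\le\ln(4I+1)+\ln\frac76$ and $\frac{40}7\big(\ln\frac76+\frac{\pi^2}6\big)<10.3$. Since $\frac27\ln(4I+1)>0.3$, the stated bound follows. □

## APPENDIX B: PROOF OF LEMMA 2

Each ticket has a birth event just before its first slot and a death event just after its last. Both occur at its location. Order simultaneous events arbitrarily.

For each isolated pair $\{z,a\}$, fix an orientation and a slot $t$ that witness isolation, and put $d=\mathrm{dist}(z,a)$. Choose $\lambda$ uniformly from $[1,2]$. Charge the pair to the last event before slot $t$ within distance $\lambda d$ of $z$. This event exists and is no earlier than the births of $z$ and $a$.

Fix an event $e$ at location $x$. List the pairs $\{z_j,a_j\}$ that charge it with positive probability so that $t_1\le t_2\le\cdots$. Each $z_j$ is within $2d_j$ of $x$, and each $a_j$ is within $3d_j$.

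Let $i<j$. Both members of pair $j$ are born by $e$ and are alive at $t_j$, so they are alive at $t_i$. One of them is outside pair $i$, and it lies within $2d_i+3d_j$ of $z_i$. Isolation forces $2d_i+3d_j>8d_i$. Thus $d_j>2d_i$.

For $j\ge2$, some member of pair 1 is outside pair $j$. It lies within $2d_j+3d_1\le8d_j$ of $z_j$, so it dies between $t_1$ and $t_j$. That death is later than $e$ and within $3d_1$ of $x$. Pair $j$ can therefore charge $e$ only if

$$\mathrm{dist}(z_j,x)\le\lambda d_j<\mathrm{dist}(z_j,x)+3d_1.$$

This has probability at most $3d_1/d_j\le3\cdot2^{1-j}$. The expected charge on $e$ is at most $1+3=4$, and there are $2\,\#S$ events.

For the weighted claim, apply this count to the tickets of weight above $y$, and integrate over $y\ge0$. A pair stays isolated when other tickets are removed. □

## APPENDIX C: PROOF OF LEMMA 3

All tickets and processes in this proof are restricted to $\Omega_{\sigma,p}$. We use two standard facts. If $Y$ is Poisson with mean $\nu$, then

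$$\Pr(Y<n)\le2^n\,\mathbb E\,2^{-Y}=2^ne^{-\nu/2}.\tag{7}$$

For a Poisson process $S$ of rate $\zeta$ and measurable $f\ge0$, the Mecke formula [18] states that

$$\mathbb E\sum_{z\ne a\in S}f(z,a,S)=\zeta^2\iint\mathbb E f(z,a,S\cup\{z,a\})\,dz\,da.$$

*Step 1: Little heavy mass is ever visible from a typical ticket.* Let $V(z)$ be the set of tickets $a$ with $w(a)\ge w(z)$ such that, in some slot $t$, both are alive and $B_t(z,8\,\mathrm{dist}(z,a))$ contains fewer than $n$ points of $\Pi'$. We claim that

$$\mathbb E\int w(z)\,|V(z)|\,dz\le64nW.\tag{8}$$

Keep each point of $\Pi'$ independently with probability $\zeta=1/(2n)$, obtaining a Poisson process $S$. Given $\Pi'$ with $a\in V(z)$, a witnessing ball contains no point of $S$ with probability at least $1/2$. In that case $\{z,a\}$ is isolated in $S\cup\{z,a\}$.

By Lemma 2, the expected sum of $\min\{w(z),w(a)\}$ over isolated pairs of $S$, counted in both orders, is at most $16\zeta W$. By the Mecke formula, it is at least $\zeta^2/2$ times the left side of (8). This proves the claim.

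*Step 2: A small family of test sets.* Condition on $\Pi'$. Fix a ticket $z$ and a level $j\ge1$, and put $V=V(z)$ and $\eta=n2^{-j-1}$.

Sort $V$ in three ways: by distance from $z$, by birth time, and by decreasing death time. Break ties by $(i,J,u)$. Every set $V\cap B_t(z,r)$ is an intersection of three prefixes, one from each order. Shorten each prefix until its mass is a multiple of $\eta/3$.

This gives a family $\mathcal X$ of at most $(1+3|V|/\eta)^3$ sets. Every $V\cap B_t(z,r)$ contains a member of $\mathcal X$ that misses at most $\eta$ of its mass. The only randomness on which $\mathcal X$ depends is $\Pi'$.

*Step 3: Testing $z$ requires a rare event.* Let $T_j$ be the set of tickets ever tested at level $j$. At any moment, define the *exposure* of a set $X$ as $\sum_h\lambda_h$ times the mass of $X$ tested so far at level $h$.

Suppose $z$ is tested at level $j$ during a repair at $(v,r,t)$. Then $B_t(v,17r)$ contains fewer than $n$ base points and, just before this test, no reserve point. Every $a\in A_0\cup\dots\cup A_{j-1}$ is at least as heavy as $z$ and within $2r$ of it. Moreover, $B_t(z,16r)\subseteq B_t(v,17r)$. Hence these slices lie in $V\cap B_t(z,2r)$, and $|V|\ge n/2$.

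Take the corresponding $X\in\mathcal X$. Since $\eta\le|A_h|/2$ for $h<j$, it contains at least half of each of these slices. Therefore:

1. $|X|\ge n/4$, and $X$ contains fewer than $n$ points of $\Pi''$;
2. $X$ has reached exposure $6(j-1)$ without any test finding a point in it.

For a fixed $X$, event 1 has probability at most $2^ne^{-\gamma n/8}$ by (7). Now condition also on $\Pi''$. Each test reveals a Poisson process on a new region determined by the past. Thus $e^{\text{exposure}}\cdot\mathbf 1[\text{no point found in }X]$ is a nonnegative martingale starting at 1. By the maximal inequality, event 2 has conditional probability at most $e^{-6(j-1)}$.

Put $\pi_j=2^ne^{-\gamma n/8}e^{-6(j-1)}$. Using a union bound, $\min\{1,y\}\le y^{1/3}$, and the fact that $|V|\ge\eta$ whenever $z$ can be tested, we get

$$\Pr(z\in T_j\mid\Pi')\le\frac{4|V|}{\eta}\,\pi_j^{1/3}=\frac{2^{j+3}|V(z)|}{n}\,\pi_j^{1/3}.\tag{9}$$

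*Step 4: Summation.* Since new regions are chosen before they are revealed, the expected weight found at level $j$ is $\lambda_j\,\mathbb E\int_{T_j}w$. Each point found runs $132n$ instances. By Lemma 1, (8) and (9), the expected cost is at most

$$132\sum_{j\ge1}12\cdot2^{j+1}\cdot2^{j+3}\cdot64W\cdot2^{n/3}e^{-\gamma n/24}e^{-2(j-1)}.$$

The series converges because $4<e^2$. □

## APPENDIX D: PROOF OF LEMMA 4

*A tree of degree three.* For distinct groups put $D(g,h)=\mathrm{dist}(v_g,v_h)+r_g+r_h$. This satisfies the triangle inequality. Root a minimum spanning tree for $D$ and apply the usual degree reduction (cf. [19]): if a vertex $g$ has children $h_1,h_2,\dots$ in order of increasing edge length, replace its child edges by the path $g,h_1,h_2,\dots$.

The resulting tree has maximum degree three. Each old edge is spanned by a path whose edges are each at most twice as long. Hence every cut is crossed by a tree edge at most twice as long as the closest pair across that cut. Connectivity below refers to this tree.

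*Deficient sets are small.* Call a set of groups *deficient* if it contains fewer points of $\Pi''$ than groups. Let $n_g$ be the largest size of a connected deficient set containing $g$, or 0 if there is none.

At most $9^s$ connected sets of size $s$ contain $g$, since each is traced by a walk of length $2(s-1)$. By (7) and $\gamma\ge16$,

$$\Pr(n_g=s)\le(18e^{-\gamma/2})^s\le146^{-s}\qquad(s\ge1).\tag{10}$$

*Growing a neighborhood.* Start with $Z_g=\{g\}$ and maintain $\tau_g=\max_{h\in Z_g}(\mathrm{dist}(v_g,v_h)+r_h)$. While $\#Z_g\le n_g$ and some tree edge of length at most $72\tau_g$ leaves $Z_g$, add its outer endpoint. Each addition multiplies $\tau_g$ by at most 73, so finally $\tau_g\le73^{n_g}r_g$. Call $g$ *complete* if $\#Z_g=n_g+1$, and *stuck* otherwise.

*Complete groups.* We match each complete $g$ to a distinct point of $\Pi''$ in the groups of $Z_g$. Take any set of complete groups and the union of their sets $Z_g$. Each connected component of the union contains some whole $Z_g$. It has more than $n_g$ members and contains $g$, so it is not deficient. The union thus has at least as many points as groups, and Hall's condition holds.

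*Stuck groups.* Construct a second matching greedily, in order of increasing $\tau_g$. Put $p=\max_{h\in Z_g}p_h$. For kind $(\sigma,p)$ we have $|B_t(v_g,\tau_g)|\ge\#Z_g$. By (3), at least $\#Z_g$ units of this kind lie within $17\tau_g$ of $v_g$.

If an earlier stuck group $h$ took one of them, then $\mathrm{dist}(v_g,v_h)\le34\tau_g$, and so $D(g,h)\le36\tau_g$. As $g$ is stuck, the cut property gives $h\in Z_g$. At most $\#Z_g-1$ of these units are therefore taken, and $g$ takes a free one.

*Costs.* Each unit is used at most once by each matching. Group $g$ travels at most $17\cdot73^{n_g}r_g$, and (10) gives $\mathbb E\,73^{n_g}\le2$. This proves (a).

The rounded tariff paid by $g$ is at most $\max_{h\in Z_g}p_h\le\sum_{h\in Z_g}p_h$. If $g$ and $h$ are $s\ge1$ tree edges apart, then $\Pr(h\in Z_g)\le\Pr(n_g\ge s)\le2\cdot146^{-s}$. Hence $h$ belongs in expectation to at most $1+2\sum_{s\ge1}(3/146)^s\le2$ of the sets $Z_g$. This proves (b). □

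## APPENDIX E: PROOF OF LEMMA 5

Fix the slot and an optimal $\mu$ in (2). Put

$$r_k=4\sum_i\mu_k(i)\,\mathrm{dist}(s_k,i),\qquad\bar d_k=\sum_i\mu_k(i)\,d_i.$$

*Filtering.* At least half of $\mu_k$ lies on datacenters within $r_k$ of $s_k$ with tariff at most $4\bar d_k$. If the large datacenters among these carry at least $1/4$ of $\mu_k$, send the whole flow there proportionally. Such flows use capacity at most $4b_iq_i$ at $i$, and pay at most four times their fractional cost.

For every other flow, take a part of $\mu_k$ of total $1/4$ on the small datacenters that passed the filter. Sort it by size, split it into halves and multiply each by 8. This gives probability distributions $\mu_k^+,\mu_k^-$ and a rounded size $\sigma_k$ such that $\hat b_i\ge\sigma_k$ on the support of $\mu_k^+$ and $\hat b_i\le\sigma_k$ on that of $\mu_k^-$. By (1),

$$\mu_k^+(i)\le\tilde q_i,\qquad\sum_kF_k\,\mu_k^-(i)\le b_i\tilde q_i.\tag{11}$$

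Let $p_k\le4\bar d_k$ be the largest rounded tariff on the two supports. The *own group* of $k$ consists of alive tickets of mass $\mu_k^+(i)$ at each $i$. It has label $\sigma_k$, center $s_k$, radius $r_k$ and tariff at most $p_k$.

*Two rounds of clustering.* To cluster a set of flows, scan them by increasing $r_k$. If the ball of radius $r_k$ about $s_k$ shares a datacenter with the ball of an earlier leader, then $k$ follows that leader. Otherwise it becomes a leader. Leaders have disjoint own groups. A follower $k$ is within $2r_k$ of its leader, whose radius is at most $r_k$.

First cluster separately for each value $(\sigma,p)$ of $(\sigma_k,p_k)$. Call a cluster *light* if its total rate is at most $\sigma/P$. Assign its traffic to the own group of its leader.

Then, for each $\sigma$, cluster the leaders of the remaining clusters, regardless of $p$, and merge their clusters accordingly. In a merged cluster with leader $k^*$, every flow $k$ satisfies $\mathrm{dist}(s_k,s_{k^*})\le4r_k$ and $r_{k^*}\le r_k$.

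*Chunks.* Line up the traffic of a merged cluster by increasing $r_k$. Cut it into chunks of rate $16\sigma$, the last possibly smaller. Assign the first chunk to the own group of $k^*$. Each later chunk will use groups built from the chunk before it.

Let $H$ be a full chunk, containing rate $F_{k,H}$ of flow $k$. Set aside for it alive tickets of mass $\sum_kF_{k,H}\,\mu_k^-(i)/b_i$ at each $i$. By (11), these sets can be disjoint over all chunks of all clusters. If $y_{\sigma'}$ is the mass of rounded size $\sigma'$ set aside for $H$, then $\sum_{\sigma'\le\sigma}\sigma'y_{\sigma'}\ge8\sigma$.

For each $\sigma'$, sort these tickets by increasing tariff and cut them into pieces of mass one. Discard the remainder and the last full piece. The other pieces are *chunk groups* with label $\sigma'$. Their labels sum to at least $8\sigma-2\sum_{\sigma'\le\sigma}\sigma'\ge4\sigma$. They can therefore take the next chunk, each receiving at most 16 times its label.

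Give them center $s_{k^*}$ and radius $5\max_{k\in H}r_k$. This radius is at most $5r_k$ for each flow $k$ in the next chunk. The tariff of a chunk group is at most the average rounded tariff of the following piece. Writing $\sigma_g$ for the label, we obtain

$$\sum_{g\text{ built from }H}\sigma_gp_g\le\sum_kF_{k,H}\,p_k.\tag{12}$$

*Capacity.* For each label $\sigma$, apply Lemma 4 separately to the following deterministic families of disjoint groups:

1. the own groups of second-round leaders, each carrying at most $16\sigma$;
2. the chunk groups, each carrying at most $16\sigma$;
3. for each of at most $P$ values of $p$, the own groups of light leaders, each carrying at most $\sigma/P$.

Send the traffic of each group to its unit. A unit at $i$ receives at most $\sum_{\sigma\le\hat b_i}2(16+16+1)\sigma\le132\,b_i$, so the routing is feasible.

*Cost.* By Lemma 4(a), each part of flow $k$ travels expected distance at most $4r_k+34\cdot5r_k$. The delay cost thus grows by a constant factor.

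A flow in a light cluster pays tariff at most $2p_k$. The first-round cluster of a second-round leader $k^*$ has rate above $\sigma/P$, so $\sigma p_{k^*}$ is at most $P$ times the sum of $F_kp_k$ over that cluster. With (12), the groups in families 1 and 2 satisfy $\sum_g\sigma_gp_g\le(P+1)\sum_kF_kp_k$. By Lemma 4(b) and $d_i\le2\hat d_i$, their expected transfer cost is at most $64(P+1)\sum_kF_kp_k$. Since $p_k\le4\bar d_k$, the lemma follows. □
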